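\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rank}{\operatorname{rank}}

\title{SGD and Weight Decay Drive Residual Networks\\ to Exactly Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rank of the matrices learned by stochastic gradient descent (SGD) with batch size $B$, learning rate $\mu$ and weight decay $\lambda$. Galanti, Siegel, Gupte and Poggio showed, under an assumption on the weight norms, that these matrices end up $\epsilon$-close to rank $O(B\log(1/\epsilon)/(\mu\lambda))$. We prove that when a hidden space of the network has a rotation symmetry, the dependence on $\epsilon$ disappears: all singular values beyond an explicit index tend to zero exponentially fast. The index and the rate are optimal, and for a given smoothness constant the index stays bounded as $\mu\to0$ or $B\to\infty$. The result covers all weight matrices of nonlinear residual networks and transformers with parameter-free RMS normalization, and these matrices collapse onto one common subspace. Convergence of SGD is not required. With gradient clipping or bounded branches, nothing is assumed about the trajectory. For layers without the symmetry, we show that exact collapse can fail, and we sharpen the earlier bound to one that is tight up to a constant factor. Both upper bounds extend to momentum.
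\end{abstract}

\section{Introduction}

Stochastic gradient descent with weight decay is a standard way to train neural networks, and the matrices it produces can often be compressed to low rank. Most explanations of this effect describe the point at which training ends. Timor et al.~\cite{timor} studied ReLU networks that fit the data with minimal norm. At stationary points of the regularized loss, Kuzborskij and Abbasi-Yadkori~\cite{kuz} bounded an average of the stable ranks of a homogeneous network, and Zangrando et al.~\cite{zan} bounded the distance to low rank by the spread of the features within clusters. Chen, Yi and Yang~\cite{cyy} showed that a two-layer ReLU network is close to rank two when all regularized mini-batch gradients are small. SGD with a fixed learning rate need not approach any such point.

Galanti, Siegel, Gupte and Poggio~\cite{gsgp} analyzed the iterates themselves. Consider a matrix $W^l$ that is applied to $m_l$ vectors per sample. Their Thm.~3.3 says that if $\|W^l_{T-1}\|/\|W^l_T\|\to1$, then $W^l_T/\|W^l_T\|$ is eventually within $\epsilon$ of a matrix of rank at most
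\begin{equation}\label{eq:old}
\frac{m_lB\log(2/\epsilon)}{2\mu\lambda}.
\end{equation}
To our knowledge, this is still the best bound along the trajectory for deep nonlinear networks. It does not depend on the width. However, it diverges as $\epsilon\to0$, so it allows every limit point of training to have full rank. It also diverges as $\mu/B\to0$.

Other works suggest that symmetry can have a stronger effect. For products of two matrices, as in attention, Kobayashi et al.~\cite{kob} showed that weight decay acts as a nuclear-norm penalty at local minima and asymptotically along gradient flow. In linear networks, Wang and Jacot~\cite{wj} proved that SGD can jump to lower rank but not back, and Varre et al.~\cite{varre} derived rank deficiency from the decay of a determinant under label noise. Li~\cite{li} studied the effect of mini-batch noise on the log-determinant of a layer. Closest to us, Ziyin~\cite{ziyin} used reflections to show that a rotation symmetry makes low-rank matrices invariant under SGD, and analyzed their local stability through Lyapunov exponents (see also~\cite{ckyg}). These results do not bound the rank that SGD reaches in a nonlinear network from an arbitrary initialization.

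\begin{table}[t]
\centering
\caption{{\bf Results on low-rank bias under weight decay.} The quantities $p$, $H$, $\eta$ and $\psi$ are defined in Secs.~\ref{sec:setup} and~\ref{sec:theory}, and $\rho=1-2\mu\lambda$.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Architecture & Assumption on training & Result\\ \hline
\cite{kuz} & Homogeneous & Stationary point & Average stable rank is bounded\\
\cite{zan} & Feedforward & Stationary point, clustered features & Close to the number of clusters\\
\cite{cyy} & Two-layer ReLU & All batch gradients small & Close to rank $2$\\
\cite{ziyin} & Rotation symmetry & At or near a low-rank point & Invariance and local stability\\
\cite{gsgp} & General & Norm ratio tends to $1$ & $\epsilon$-rank $\le \frac{m_lB}{2\mu\lambda}\log\frac2\epsilon$\\ \hline
Thm.~\ref{thm:general} & General & Same, or bounded gradients & $\epsilon$-rank $\le \frac{m_lB}{2\mu\lambda}\psi(\frac\eta\epsilon)$\\
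Thm.~\ref{thm:main} & Rotation symmetry & $H$-smooth losses & Exact limiting rank $\le \frac{pB}{2\mu\lambda}\log(1+\frac{\mu H}{\rho B})$\\
Cor.~\ref{cor:res}(ii) & Residual, bounded branches & None & Exact limiting rank is bounded in all layers\\ \hline
\end{tabular}}
\end{table}

{\bf Contributions.\enspace} We give such a bound. Our main result, Thm.~\ref{thm:main}, shows that only a bounded number of singular values of a rotation-symmetric group of matrices survive training. In place of the factor $\log(2/\epsilon)$ in Eq.~\ref{eq:old}, it has a factor that involves no error tolerance and vanishes with $\mu/B$. Cor.~\ref{cor:res} applies it to all matrices of a residual network or transformer at once, and gives two settings in which no assumption on the trajectory is needed.

For the entire class of models in~\cite{gsgp}, Thm.~\ref{thm:general} gives an approximate-rank bound that also stays finite as $\mu/B\to0$ when the gradients are bounded. Thm.~\ref{thm:sharp} provides matching lower bounds for both theorems. Prop.~\ref{prop:mom} treats momentum, a question left open in~\cite{gsgp}. Tab.~\ref{tab} summarizes the comparison.

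\section{Problem Setup}\label{sec:setup}

We work in the setting of~\cite{gsgp}. A model $f_W$ is trained on samples $x_1,\dots,x_m$ with differentiable losses $\ell_i$. Writing $F_i(W)=\ell_i(f_W(x_i))$, the objective is $\frac1m\sum_iF_i(W)+\lambda\|W\|_F^2$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a matrix are padded with zeros. At kinks of an activation, $\nabla$ denotes the output of backpropagation.

{\bf Model architecture.\enspace} Each weight matrix $W^l$ enters $f_W(x)$ only through $m_l$ products $W^lu_1,\dots,W^lu_{m_l}$, where the vectors $u_j$ depend on $x$ and on the other matrices. Thus $m_l$ is $1$ for a fully-connected layer, and counts the patches or tokens for a convolution or an attention layer. By~\cite[Lem.~3.1]{gsgp},
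\begin{equation}\label{eq:gradrank}
\rank(\nabla_{W^l}F_i)\le m_l .
\end{equation}

A \emph{block} is a concatenation $Z=[Z^1,\dots,Z^J]$ of distinct weight matrices, each possibly transposed, with a common number $d$ of rows. We write $p$ for the sum of their constants $m_l$, so that $\rank(\nabla_ZF_i)\le p$. The block is \emph{symmetric} if replacing $Z$ by $OZ$ leaves every $F_i$ unchanged, for all orthogonal $O\in\R^{d\times d}$. Examples are two consecutive linear layers, the value and output matrices of an attention head, and the query and key matrices of plain dot-product attention. The \emph{amplification} of a block at $W$ is
\[
h(W):=\inf\big\{h\ge0:\ |u^\top\nabla_ZF_i(W)|\le h\,|u^\top Z|\ \text{ for all } u\in\R^d,\ i\in[m]\big\}\in[0,\infty].
\]

{\bf Residual networks and transformers.\enspace} Our main example maps an input $x$ with $n$ columns (tokens) to
\begin{equation}\label{eq:res}
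X_0=A^0x,\qquad X_l=X_{l-1}+A^l\phi_l\big((V^l)^\top\cN(X_{l-1})\big)\quad(l\in[L]),\qquad f_W(x)=(V^{L+1})^\top\cN(X_L).
\end{equation}
Here $X_l\in\R^{d\times n}$, and $\cN$ applies $v\mapsto v/\sqrt{1+\kappa|v|^2}$ to each column. For $\kappa=0$ this is the identity. For $\kappa>0$ it is RMS normalization without learned gains, up to a fixed scalar. The maps $\phi_l$ have no parameters and need no symmetry. An entrywise activation gives an MLP branch. Multi-head softmax attention, with the query, key and value matrices collected in $V^l$, gives an attention branch.

Since $\cN(OX)=O\cN(X)$, all the weights together form one symmetric block
\[
Z=[A^0,\dots,A^L,V^1,\dots,V^{L+1}],\qquad p=2n(L+1).
\]
This invariance is known and has been used for pruning~\cite{slice}. For $K\ge\max(1,\sqrt\kappa)$, we call the network \emph{$K$-regular at $W$} if the following hold in the forward pass of every training sample: $\|x_i\|_F\le K$, each branch satisfies $\|\phi_l(y)\|_F\le K(1+\|y\|_F)$, and the Jacobians of $\phi_l$ and $\ell_i$ have operator norm at most $K$.

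{\bf Optimization.\enspace} Let $\mu,\lambda>0$ with $\rho:=1-2\mu\lambda>0$. From an arbitrary $W_0$, SGD performs the updates
\begin{equation}\label{eq:sgd}
W_{t+1}=\rho W_t-\mu G_t,\qquad G_t=\frac1B\sum_{i\in\tilde S_t}\nabla F_i(W_t).
\end{equation}
Our upper bounds hold for every sequence of batches $\tilde S_t$ of size $B$. We say that a block \emph{collapses to rank $k$} if $\sigma_{\lfloor k\rfloor+1}(Z_T)\to0$ exponentially fast in $T$. In that case every limit point of $Z_T$ has rank at most $k$.

\section{Theoretical Results}\label{sec:theory}

The argument of~\cite{gsgp} writes a weight matrix as a \emph{sum} of low-rank gradients with decaying coefficients. Truncating the sum leaves an error, which is the source of $\epsilon$. We first show that a symmetric block evolves by a \emph{product} of matrices, each a low-rank perturbation of $\rho I$. We then follow $k$-dimensional volumes through this product. Weight decay shrinks all $k$ directions in every step, whereas the gradient can stretch only a few of them by a limited amount. For large $k$, the volume must therefore vanish. All proofs are in Appendix~\ref{app}.

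\begin{lemma}\label{lem:factor}
Let $Z$ be a block. If $h(W)<\infty$, then for every $i$,
\[
\nabla_ZF_i(W)=ZM_i\qquad\text{with}\qquad\rank(M_i)\le p,\quad\|M_i\|\le h(W).
\]
Moreover, the amplification satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $Z$ is symmetric, and each $F_i$ is differentiable in $Z$ with a gradient that is $H$-Lipschitz in Frobenius norm on $\{Z':\|Z'\|\le\|Z\|\}$, then $h(W)\le H$.
\item[(b)] If $Z=[Z^1,Z^2]$ enters the model only through $P=(Z^1)^\top Z^2$, then $h(W)\le\max_i\|\nabla_PF_i\|$.
\item[(c)] If the network in Eq.~\ref{eq:res} is $K$-regular at $W$ and its matrices have norm at most $R$, where $R\ge1$, then $h(W)\le(2KR)^{9L+4}$.
\end{enumerate}
\end{lemma}

The multiplicative form of the gradient is familiar from matrix factorization~\cite{guna}, and (a) is a quantitative version of the reflection argument of~\cite{ziyin}. What matters here is that the bounds do not deteriorate as $Z$ approaches a singular matrix. Parts (b) and (c) need no smoothness, so they cover ReLU networks.

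The next lemma controls products of such updates. The idea of bounding a dimension by the contraction of volumes comes from the theory of attractors~\cite{do,cf}.

\begin{lemma}\label{lem:vol}
Let $U_{t+1}=U_t(\Lambda_t+C_t)$ be real or complex matrices with $\|\Lambda_t\|\le\rho_t$, $\rank(C_t)\le r$ and $\|C_t\|_*\le c_t$, where $\rho_t>0$ and $r\ge1$. Then for all $T\ge0$, $k\ge1$ and $s\in\{k,r\}$,
\[
\sigma_k(U_T)\le\|U_0\|\prod_{t<T}\rho_t\Big(1+\frac{c_t}{s\rho_t}\Big)^{s/k}.
\]
\end{lemma}

Combining the two lemmas gives our main result.

\begin{theorem}\label{thm:main}
Let $Z$ be a block with $h(W_t)\le H$ for all $t$, for instance a symmetric block with $H$-smooth losses. Define
\[
k^*:=pB\,\frac{\log\big(1+\frac{\mu H}{\rho B}\big)}{\log(1/\rho)}\ \le\ \frac{pB}{2\mu\lambda}\log\Big(1+\frac{\mu H}{\rho B}\Big),
\qquad k_0:=\min\Big\{k^*,\frac{pH}{2\lambda}\Big\}.
\]
Then for all $T\ge0$ and $k\ge1$,
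\begin{equation}\label{eq:main}
\sigma_k(Z_T)\le\|Z_0\|\,q_k^T,\qquad q_k:=\min\Big\{\rho^{\,1-k^*/k},\ 1-\mu\Big(2\lambda-\frac{pH}k\Big)\Big\}.
\end{equation}
In particular, $Z$ collapses to rank $k_0$. With $q=q_{\lfloor k_0\rfloor+1}<1$, there are orthogonal projections $\Pi_T$ of rank at most $k_0$ such that $\|Z^j_T-\Pi_TZ^j_T\|\le\|Z_0\|q^T$ for all matrices $Z^j$ of the block simultaneously.
\end{theorem}

The theorem holds at every finite time. If $h(W_t)\le H$ only from some time on, it applies from that time. The index $k_0$ involves neither $\epsilon$, the width nor the number of samples. It is at most $pH/(2\lambda)$ for all $B$ and $\mu$, and hence at most $p/(\mu\lambda)$ under the usual step-size condition $\mu H\le2$. The price is that $p$ counts all matrices of the block, so for a deep block and a fixed $\epsilon$, Eq.~\ref{eq:old} can be the smaller number.

To compare the conclusions, suppose that $W^l$ belongs to the block and satisfies the assumption of~\cite{gsgp}. Then $\frac1T\log\|W^l_T\|\to0$, and so
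\[
\min_{\bar W:\ \rank(\bar W)\le k_0}\Big\|\frac{W^l_T}{\|W^l_T\|}-\bar W\Big\|\le q^{T-o(T)}\longrightarrow0 .
\]
For a numerical illustration, take two linear layers of any width, inputs of norm at most $1$ and the cross-entropy loss. Lem.~\ref{lem:factor}(b) gives $H=\sqrt2$ at every $W$. With the values $B=6$, $\mu=0.1$, $\lambda=0.008$ used in~\cite{gsgp}, the limiting rank is at most $176$. Eq.~\ref{eq:old} gives about $28{,}500$ at $\epsilon=10^{-3}$.

Next we apply the theorem to deep nonlinear networks.

\begin{corollary}\label{cor:res}
Let $Z$ be the block of all weights of the network in Eq.~\ref{eq:res}.
\begin{enumerate}
\item[(i)] Let $R\ge1$. Suppose that the network is $K$-regular wherever its matrices have norm at most $R$, and that the iterates eventually stay in this set. Then $Z$ collapses to rank
\[
\frac{n(L+1)B}{\mu\lambda}\log\Big(1+\frac{\mu(2KR)^{9L+4}}{\rho B}\Big).
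\]
The same holds if $G_t$ in Eq.~\ref{eq:sgd} is clipped to Frobenius norm $c$. The condition on the iterates is then automatic for $R=1+c/(2\lambda)$.
\item[(ii)] Suppose that the network is $K$-regular everywhere, and that $\cN$ and all $\phi_l$ are bounded by $K$ in Frobenius norm. Let $Q=\max\{2,K,\frac1{2\lambda},\frac\mu\rho\}$. Then, without clipping and for every initialization, $Z$ collapses to rank
\[
\frac{23\cdot4^L\,n(L+1)B\log Q}{\mu\lambda}.
\]
\end{enumerate}
\end{corollary}

Part (ii) applies, for example, with $\kappa=1$, bounded inputs, the cross-entropy loss, MLP branches $\phi_l=\cN\circ\mathrm{ReLU}$, and attention branches that normalize their stacked queries, keys and values. Then $K$ does not depend on the width. With the common scaling $\kappa\propto1/d$, it is polynomial in $d$, and the bound grows like $\log d$.

The conclusion also constrains the features. Each column of $X_l$ is a linear combination of columns of $Z$, with the input and the branch outputs as coefficients. Hence the hidden states of all layers approach the range of $\Pi_T$ on every input, seen or unseen, for which these coefficients stay bounded. This subspace may move with $T$.

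{\bf Layers without symmetry.\enspace} For a general layer, we keep the unrolling of~\cite{gsgp} but measure the discarded gradients in nuclear norm. Let $\psi(x)=x$ for $0\le x\le1$ and $\psi(x)=1+\log x$ for $x>1$.

\begin{theorem}\label{thm:general}
Let $W^l$ be any weight matrix, with batch gradients $G^l_t$. Let $w_t>0$ be any sequence with $w_{t-1}/w_t\to1$ and $\gamma:=\limsup_t\|G^l_t\|_*/w_t<\infty$, and put $\eta:=\mu\gamma/(m_lB)$. Then for every $\epsilon>0$ and all sufficiently large $T$, the matrix $W^l_T/w_T$ is within spectral distance $\epsilon$ of a matrix of rank at most
\begin{equation}\label{eq:general}
\frac{m_lB}{2\mu\lambda}\,\psi\Big(\frac\eta\epsilon\Big)\ \le\ \frac{\gamma}{2\lambda\epsilon}.
\end{equation}
If $\|W^l_{t-1}\|/\|W^l_t\|\to1$, then $w_t=\|W^l_t\|$ is admissible and gives $\eta\le1+\rho$.
\end{theorem}

With $w_t=\|W^l_t\|$, the hypotheses are those of~\cite{gsgp} for the spectral norm, and $\eta$ is at most the limiting relative size $\limsup_t\mu\|G^l_t\|/\|W^l_t\|$ of one gradient step. For $\epsilon\le2/e$, we have $\psi(\eta/\epsilon)<\log(2/\epsilon)$ as soon as $\eta<2/e$, and $\psi(\eta/\epsilon)\le1+\log(2/\epsilon)$ in all cases. So Eq.~\ref{eq:general} improves Eq.~\ref{eq:old} unless single steps are comparable to the matrix itself. A constant $w_t$ removes the assumption on the norm ratio whenever the gradients are bounded.

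{\bf Optimality.\enspace} The following theorem shows that neither bound can be improved, apart from the constant in the second.

\begin{theorem}\label{thm:sharp}
Fix $p,B,\mu,\lambda$ and $H>0$. For every integer $k\ge pB$, there are a model with one $k\times k$ matrix $W$ and $m_l=p$, a dataset and a cyclic order of batches with the following properties.
\begin{enumerate}
\item[(a)] For some symmetric $H$-smooth losses, $\sigma_k(W_T)=\|W_0\|\rho^{(1-k^*/k)T}>0$ whenever $k$ divides $T$.
\item[(b)] If $k<k^*$, then for some nonnegative symmetric $H$-smooth losses, the iterates are bounded and $\inf_T\sigma_k(W_T)>0$.
\item[(c)] If $pB$ divides $k$, then for every $\gamma>0$ there are linear losses with $\|G_t\|_*=\gamma$ for which $\sigma_1(W_T)$ and $\sigma_k(W_T)$ have positive limits.
\end{enumerate}
Moreover, if $\rho\ge\frac12$ and the left side of Eq.~\ref{eq:general} exceeds $pB$, then an example from (c), with $w_t=1$, requires at least $1/8$ of that rank.
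\end{theorem}

Parts (a) and (b) show that the rate and the threshold $k^*$ are exact in the range $k\ge pB$. Linear losses are $0$-smooth, so (c) shows that without symmetry no bound on the exact rank is possible, even under the assumption of~\cite{gsgp}.

{\bf Momentum.\enspace} Finally, consider the update $W_{t+1}=\rho W_t-\mu G_t+\beta(W_t-W_{t-1})$, with $\beta\in[0,1)$ and $W_{-1}=W_0$.

\begin{proposition}\label{prop:mom}
Suppose that the roots $z_1,z_2\in\mathbb C$ of $z^2-(\rho+\beta)z+\beta$ are distinct. Let $\tilde\rho=\max(|z_1|,|z_2|)$ and $\tilde\mu=2\mu\tilde\rho/|z_1-z_2|$. Then $0<\tilde\rho<1$. If $h(W_t)\le H$ for all $t$, then
\[
\sigma_k(Z_T)\le\frac{4\|Z_0\|}{|z_1-z_2|}\,\tilde\rho^{\,(1-\tilde k/k)T},\qquad
\tilde k:=pB\,\frac{\log\big(1+\frac{\tilde\mu H}{\tilde\rho B}\big)}{\log(1/\tilde\rho)}.
\]
For any layer, and $w_t,\gamma$ as in Thm.~\ref{thm:general}, the approximation in that theorem holds with rank $\frac{m_lB}{1-\tilde\rho}\,\psi\big(\frac{\tilde\mu\gamma}{m_lB\epsilon}\big)$.
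\end{proposition}

For fixed $\beta$ and $\mu\lambda\to0$, we have $1-\tilde\rho\sim2\mu\lambda/(1-\beta)$ and $\tilde\mu\sim2\mu/(1-\beta)$. Up to a factor of two, momentum therefore enters the bounds through the effective learning rate $\mu/(1-\beta)$.

\section{Conclusions}

The low-rank bias of SGD with weight decay takes two forms. In a general layer, old gradients fade but leave a tail of small singular values, and Thm.~\ref{thm:general} determines how long this tail can be. In a symmetric block, a weak direction receives only a proportionally weak gradient. The tail then dies out, and the number of surviving directions has a sharp bound.

Our results are worst-case statements, and we report no experiments. The constants in Cor.~\ref{cor:res} exceed the widths used in practice. The symmetry is broken by coordinatewise operations on the residual stream, such as batch normalization, learned gains, or an activation applied after the skip connection. It would be interesting to know how much of the collapse survives a weak violation of the symmetry, and whether the factor $4^L$ in Cor.~\ref{cor:res}(ii) can be made polynomial.

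\begin{thebibliography}{99}
\bibitem{timor} N. Timor, G. Vardi and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.
\bibitem{kuz} I. Kuzborskij and Y. Abbasi-Yadkori. Low-rank bias, weight decay, and model merging in neural networks. arXiv:2502.17340.
\bibitem{zan} E. Zangrando, P. Deidda, S. Brugiapaglia, N. Guglielmi and F. Tudisco. Provable emergence of deep neural collapse and low-rank bias in $L^2$-regularized nonlinear networks. arXiv:2402.03991.
\bibitem{cyy} K. Chen, C. Yi and H. Yang. Towards better generalization: Weight decay induces low-rank bias for neural networks. arXiv:2410.02176.
\bibitem{gsgp} T. Galanti, Z. Siegel, A. Gupte and T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794.
\bibitem{kob} S. Kobayashi, Y. Akram and J. von Oswald. Weight decay induces low-rank attention layers. NeurIPS, 2024.
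\bibitem{wj} Z. Wang and A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank. ICLR, 2024.
\bibitem{varre} A. Varre, M. Sagitova and N. Flammarion. SGD vs GD: Rank deficiency in linear networks. NeurIPS, 2024.
\bibitem{li} J. Li. Layer dynamics in the steady state of SGD. arXiv:2612.42779.
\bibitem{ziyin} L. Ziyin. Symmetry induces structure and constraint of learning. ICML, 2024.
\bibitem{ckyg} F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
\bibitem{slice} S. Ashkboos, M. Croci, M. Gennari do Nascimento, T. Hoefler and J. Hensman. SliceGPT: Compress large language models by deleting rows and columns. ICLR, 2024.
\bibitem{guna} S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
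\bibitem{do} A. Douady and J. Oesterl\'e. Dimension de Hausdorff des attracteurs. C. R. Acad. Sci. Paris, 290, 1980.
\bibitem{cf} P. Constantin and C. Foias. Global Lyapunov exponents, Kaplan--Yorke formulas and the dimension of the attractors for 2D Navier--Stokes equations. Comm. Pure Appl. Math., 38, 1985.
\bibitem{hj} R. Horn and C. Johnson. Topics in Matrix Analysis. Cambridge University Press, 1991.
\bibitem{douglas} R. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. Proc. Amer. Math. Soc., 17, 1966.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use the inequalities of Weyl and Horn for real or complex matrices~\cite[Thms.~3.3.16 and 3.3.4]{hj}:
\begin{equation}\label{eq:wh}
\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad
\prod_{j\le k}\sigma_j(XY)\le\prod_{j\le k}\sigma_j(X)\sigma_j(Y).
\end{equation}

\begin{proof}[Proof of Lem.~\ref{lem:factor}]
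Fix $i$ and let $G=\nabla_ZF_i(W)$. The factorization is Douglas's lemma~\cite{douglas}, whose proof we recall. Since $|G^\top u|\le h(W)|Z^\top u|$, the rule $Z^\top u\mapsto G^\top u$ defines a linear map of norm at most $h(W)$ on the range of $Z^\top$. Extend it by zero on the orthogonal complement, and call the result $M_i^\top$. Then $G=ZM_i$. The range of $M_i^\top$ is that of $G^\top$, so $\rank(M_i)=\rank(G)\le p$.

(a) Let $|u|=1$ and $O=I-2uu^\top$. Differentiating $F_i(OZ)=F_i(Z)$ shows that the gradient at $OZ$ is $OG$. Since $\|OZ\|=\|Z\|$,
\[
2|u^\top G|=\|OG-G\|_F\le H\|OZ-Z\|_F=2H|u^\top Z|.
\]

(b) With $D=\nabla_PF_i$ we have $G=[Z^2D^\top,Z^1D]$. Hence $|u^\top G|^2\le\|D\|^2(|u^\top Z^2|^2+|u^\top Z^1|^2)=\|D\|^2|u^\top Z|^2$.

(c) Let $Y_l=(V^l)^\top\cN(X_{l-1})$ for $l\in[L+1]$, and let $\alpha_0=x_i$ and $\alpha_l=\phi_l(Y_l)$ for $l\in[L]$. Let $\xi_l$ and $D_l$ be the backpropagated gradients of $F_i$ with respect to $Y_l$ and $X_l$. Let $J_l$ be the Jacobian of $\cN$ at $X_{l-1}$. At a column $v$, it acts by the symmetric matrix $\nu I-\kappa\nu^3vv^\top$, where $\nu=(1+\kappa|v|^2)^{-1/2}$. The eigenvalues of this matrix are $\nu$ and $\nu^3$, so $J_l$ has norm at most $1$. Since $\kappa\nu^3|v|\le\sqrt\kappa$, every $Y\in\R^{d\times n}$ and $u\in\R^d$ satisfy
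\begin{equation}\label{eq:J}
|u^\top J_l[Y]|\le|u^\top Y|+\sqrt\kappa\,\|Y\|_F\,|u^\top X_{l-1}|.
\end{equation}
The forward and backward passes read
\begin{equation}\label{eq:bp}
X_l=\sum_{j=0}^lA^j\alpha_j,\qquad D_l=\sum_{j=l+1}^{L+1}J_j[V^j\xi_j],\qquad
\nabla_{A^l}F_i=D_l\alpha_l^\top,\qquad\nabla_{V^l}F_i=\cN(X_{l-1})\xi_l^\top .
\end{equation}
With $D_{L+1}:=0$, regularity gives
\begin{equation}\label{eq:back}
\|\xi_{L+1}\|_F\le K,\qquad\|\xi_l\|_F\le K\|A^l\|\|D_l\|_F\ \ (l\le L),\qquad\|D_{l-1}\|_F\le\|D_l\|_F+\|V^l\|\|\xi_l\|_F .
\end{equation}

Put $a=\sum_l\|\alpha_l\|_F$, $b=\sum_l\|\xi_l\|_F$, $R_V=\max_l\|V^l\|$ and $\zeta=|u^\top Z|$. Every $|u^\top A^j|$ and $|u^\top V^j|$ is at most $\zeta$. The first identity in Eq.~\ref{eq:bp} gives $|u^\top\cN(X_l)|\le|u^\top X_l|\le\zeta a$. The second, with Eq.~\ref{eq:J}, gives $|u^\top D_l|\le\zeta b(1+\sqrt\kappa R_Va)$. Using the last two identities and summing over the layers, we obtain
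\begin{equation}\label{eq:h}
|u^\top\nabla_ZF_i|\le ab\,(2+\sqrt\kappa R_Va)\,|u^\top Z|.
\end{equation}

It remains to bound $a$ and $b$. Let $\omega=2KR\ge2$, so that $1+KR^2\le\omega^2$. We have $1+\|X_0\|_F\le\omega$ and $\|\alpha_l\|_F\le KR(1+\|X_{l-1}\|_F)$ for $l\ge1$. By induction, $1+\|X_l\|_F\le\omega^{2l+1}$. In the same way, Eq.~\ref{eq:back} gives $\|D_l\|_F\le\omega^{2(L-l)+1}$. Thus all $\|\alpha_l\|_F$ and $\|\xi_l\|_F$ are at most $\omega^{2L+1}$, and $a,b\le(L+1)\omega^{2L+1}\le\omega^{3L+1}$. By Eq.~\ref{eq:h},
\[
h(W)\le\omega^{6L+2}\big(2+\tfrac12\omega^{3L+2}\big)\le\omega^{9L+4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:vol}]
By Weyl's inequality, $\sigma_j(\Lambda_t+C_t)\le\rho_t(1+\sigma_j(C_t)/\rho_t)$. The factors in parentheses are at least $1$, and they equal $1$ for $j>r$. So for both $s=k$ and $s=r$,
\[
\prod_{j\le k}\sigma_j(\Lambda_t+C_t)\le\rho_t^k\prod_{j\le s}\Big(1+\frac{\sigma_j(C_t)}{\rho_t}\Big)\le\rho_t^k\Big(1+\frac{c_t}{s\rho_t}\Big)^s,
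\]
where the last step is the AM--GM inequality. Applying Horn's inequality $T$ times gives
\[
\sigma_k(U_T)^k\le\prod_{j\le k}\sigma_j(U_T)\le\|U_0\|^k\prod_{t<T}\rho_t^k\Big(1+\frac{c_t}{s\rho_t}\Big)^s.
\]
The claim follows by taking $k$th roots.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $M_{i,t}$ be the matrices given by Lem.~\ref{lem:factor} at $W_t$. Eq.~\ref{eq:sgd} becomes
\[
Z_{t+1}=Z_t(\rho I-\mu\bar M_t),\qquad\bar M_t:=\frac1B\sum_{i\in\tilde S_t}M_{i,t}.
\]
Each $M_{i,t}$ has rank at most $p$ and norm at most $H$. Therefore $\rank(\bar M_t)\le pB$ and $\|\bar M_t\|_*\le pH$. We apply Lem.~\ref{lem:vol} with $r=pB$ and $c_t=\mu pH$. For $s=r$, the factor per step is $\rho(1+\frac{\mu H}{\rho B})^{pB/k}=\rho^{1-k^*/k}$. For $s=k$, it is $\rho+\mu pH/k$. This proves Eq.~\ref{eq:main}.

The first factor is below $1$ when $k>k^*$, and the second when $k>pH/(2\lambda)$, so $q<1$. Let $\Pi_T$ project onto the leading $\min(d,\lfloor k_0\rfloor)$ left singular vectors of $Z_T$. Then
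\[
\|(I-\Pi_T)Z^j_T\|\le\|(I-\Pi_T)Z_T\|=\sigma_{\lfloor k_0\rfloor+1}(Z_T)\le\|Z_0\|q^T.
\]
The upper bound on $k^*$ follows from $\log(1/\rho)\ge2\mu\lambda$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:res}]
For every weight matrix, $\|W^l_{t+1}\|\le\rho\|W^l_t\|+\mu\|G^l_t\|$. Hence
\begin{equation}\label{eq:absorb}
\limsup_t\|W^l_t\|\le\frac1{2\lambda}\limsup_t\|G^l_t\|.
\end{equation}

(i) Apply Lem.~\ref{lem:factor}(c) and Thm.~\ref{thm:main} from the time after which all norms are at most $R$, with $p=2n(L+1)$. Clipping multiplies $\bar M_t$ by a number in $[0,1]$, so the proof of the theorem is unchanged. Eq.~\ref{eq:absorb}, applied to the clipped gradients, then gives $\limsup_t\|W^l_t\|\le c/(2\lambda)<R$.

(ii) We bound the weights from the top layer down. We use the notation of the proof of Lem.~\ref{lem:factor}(c), and note that Eqs.~\ref{eq:bp}--\ref{eq:h} did not use the bound $R$. A bar denotes $\limsup_t\max_i$ of the norm, which is spectral for weights and Frobenius otherwise. By assumption, $\|\alpha_l\|_F\le Q$ and $\|\cN(X_l)\|_F\le Q$. So Eqs.~\ref{eq:bp} and~\ref{eq:absorb} give
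\[
\bar A^l\le Q^2\bar D_l,\qquad\bar V^l\le Q^2\bar\xi_l .
\]
We claim that $\bar D_l\le\delta_l:=Q^{7\cdot4^{L-l}-3}$ for $0\le l\le L$. By Eq.~\ref{eq:back}, $\bar\xi_{L+1}\le Q$, and hence $\bar V^{L+1}\le Q^3$ and $\bar D_L\le Q^4=\delta_L$. If the claim holds for some $l\ge1$, then in turn
\[
\bar A^l\le Q^2\delta_l,\qquad\bar\xi_l\le Q^3\delta_l^2,\qquad\bar V^l\le Q^5\delta_l^2,\qquad
\bar D_{l-1}\le\delta_l+Q^8\delta_l^4\le Q^9\delta_l^4=\delta_{l-1}.
\]
This proves the claim, and shows that all $\bar\xi_l$ and $\bar V^l$ are at most $E:=Q^{7\cdot4^L}$. Since $L+1\le Q^L$, we have $a\le Q^{L+1}$ and $\bar b\le Q^LE$. By Eq.~\ref{eq:h},
\[
\limsup_th(W_t)\le Q^{2L+1}E\,(2+Q^{L+2}E)\le Q^{3L+4}E^2<E^3.
\]
Thus Thm.~\ref{thm:main} applies from some time on with $H=E^3$. Finally, $\log(1+\frac{\mu H}{\rho B})\le\log(Q^2E^3)\le23\cdot4^L\log Q$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:general}]
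We drop the superscript $l$ and set $r=m_lB$ and $x=\eta/\epsilon$. By Eq.~\ref{eq:gradrank}, $\rank(G_t)\le r$. Let $N_T$ be the number of singular values of $W_T$ above $\epsilon w_T$. Truncating the singular value decomposition shows that it suffices to bound $N_T$. Fix an integer $s\ge0$ and write
\[
W_T=-\mu\sum_{j=0}^{s-1}\rho^jG_{T-1-j}+E_T.
\]
The sum has rank at most $sr$. By Weyl's inequality, $\sigma_{sr+j}(W_T)\le\sigma_j(E_T)\le\|E_T\|_*/j$. Therefore $N_T\le sr+\|E_T\|_*/(\epsilon w_T)$.

Take $\delta>0$ with $\rho':=(1+\delta)\rho<1$. Choose $T_0$ such that $\|G_t\|_*\le(\gamma+\delta)w_t$ and $w_t\le(1+\delta)w_{t+1}$ for all $t\ge T_0$. For $T\ge T_0+s$, unrolling Eq.~\ref{eq:sgd} gives
\[
E_T=\rho^{T-T_0}W_{T_0}-\mu\sum_{j=s}^{T-T_0-1}\rho^jG_{T-1-j},
\]
and so
\[
\frac{\|E_T\|_*}{w_T}\le(\rho')^{T-T_0}\frac{\|W_{T_0}\|_*}{w_{T_0}}+\mu(\gamma+\delta)(1+\delta)\frac{(\rho')^s}{1-\rho'}.
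\]
Letting $T\to\infty$ and then $\delta\to0$, we find
\[
\limsup_TN_T\le r\Big(s+\frac{x\rho^s}{1-\rho}\Big).
\]

If $x\le1$, we take $s=0$. If $x>1$, we choose $s$ such that $y:=x\rho^s\in(\rho,1]$. Convexity of $\log(1/y)$ on $[\rho,1]$ gives $\frac{\log(1/y)}{\log(1/\rho)}\le\frac{1-y}{1-\rho}$, and therefore
\[
s+\frac y{1-\rho}=\frac{\log x+\log(1/y)}{\log(1/\rho)}+\frac y{1-\rho}\le\frac{1+\log x}{1-\rho}.
\]
In both cases, $\limsup_TN_T\le r\psi(x)/(1-\rho)$. Since $N_T$ is an integer, the same bound holds for $N_T$ itself when $T$ is large. The inequality in Eq.~\ref{eq:general} is $\psi(x)\le x$. The last assertion follows from
\[
\mu\|G_t\|_*\le r\|\rho W_t-W_{t+1}\|\le r(\rho\|W_t\|+\|W_{t+1}\|).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}]
Let $r=pB$, and index the standard basis of $\R^k$ modulo $k$. For $0\le i<kB$, let $x_i=(e_{ip+1},\dots,e_{ip+p})$ and $f_W(x_i)=Wx_i=(y_1,\dots,y_p)$. We take $W_0=I$ and cycle through the samples in order. Batch $t$ then touches the columns $tr+1,\dots,tr+r$ of $W$, which are distinct because $r\le k$. In any $k$ consecutive steps, every column is touched exactly $r$ times. An untouched column is multiplied by $\rho$. For all the losses below, $W_t$ stays diagonal with positive diagonal entries.

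(a) Let $\ell_i=-\frac H2\sum_j|y_j|^2$, which makes $F_i$ symmetric and $H$-smooth. A touched column is multiplied by $\rho+\mu H/B$. So $k$ steps multiply $W$ by $\rho^k(1+\frac{\mu H}{\rho B})^r=\rho^{k-k^*}$.

(b) Let $\ell_i=H\sum_je^{-|y_j|^2/2}$. The Hessian of $e^{-|y|^2/2}$ is $e^{-|y|^2/2}(yy^\top-I)$, which has norm at most $1$. So $F_i$ is again symmetric and $H$-smooth. A touched diagonal entry $z$ becomes
\[
\Big(\rho+\frac{\mu H}Be^{-z^2/2}\Big)z\in\Big[\rho z,\ \rho z+\frac{\mu H}B\Big],
\]
so the iterates are bounded. Over each period of $k$ steps, a given diagonal entry is mapped by $z\mapsto zg(z)$, where $g$ is continuous, $g\ge\rho^k$ and $g(0)=\rho^{k-k^*}>1$. Choose $\delta\in(0,1]$ with $g\ge1$ on $[0,\delta]$. Then $zg(z)\ge\min(z,\rho^k\delta)$ for all $z>0$. The entry is thus at least $\rho^k\delta$ at the end of every period, and at least $\rho^{2k}\delta$ at all times.

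(c) Let $k=sr$ and $\ell_i=-\frac\gamma p\sum_j\langle e_{ip+j},y_j\rangle$. Then $-G_t$ is $\gamma/r$ times a coordinate projection of rank $r$, so $\|G_t\|_*=\gamma$. Each diagonal entry is multiplied by $\rho$ in every step and receives $\mu\gamma/r$ once every $s$ steps. Therefore
\[
\sigma_1(W_T)\to\frac{\mu\gamma}{r(1-\rho^s)},\qquad\sigma_k(W_T)\to\frac{\mu\gamma\rho^{s-1}}{r(1-\rho^s)}.
\]

For the last assertion, let $x=\mu\gamma/(r\epsilon)$. The second limit exceeds $\epsilon$ exactly when $s<s^*:=\log(1+x/\rho)/\log(1/\rho)$. The hypothesis gives $x\ge\psi(x)>1-\rho$, so $s^*>1$. The largest integer $s<s^*$ is then at least $s^*/2$. We also have $\log(1+x)\ge\psi(x)/2$, and $\log(1/\rho)\le2(1-\rho)$ for $\rho\ge\frac12$. For this $s$ and large $T$, every $\epsilon$-approximation of $W_T$ has rank $sr\ge r\psi(x)/(8(1-\rho))$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:mom}]
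Non-real roots have modulus $\sqrt\beta<1$. Real roots are nonnegative, and they satisfy $(1-z_1)(1-z_2)=1-\rho>0$ and $z_1z_2<1$, so both are below $1$. Since $z_1+z_2>0$, we get $0<\tilde\rho<1$.

Define $P_t=Z_t-z_2Z_{t-1}$ and $P'_t=Z_t-z_1Z_{t-1}$, and write $G_t$ for the batch gradient with respect to $Z$. The update gives
\begin{equation}\label{eq:mom}
P_{t+1}=z_1P_t-\mu G_t,\qquad P'_{t+1}=z_2P'_t-\mu G_t,\qquad Z_t=\frac{z_1P_t-z_2P'_t}{z_1-z_2}.
\end{equation}
Let $U_t=[P_t,P'_t]$ and $\Omega=\frac1{z_1-z_2}[z_1I,-z_2I]^\top$. Then $Z_t=U_t\Omega$ and $\|\Omega\|\le\sqrt2\tilde\rho/|z_1-z_2|$. As in the proof of Thm.~\ref{thm:main}, $G_t=Z_t\bar M_t$, so
\[
U_{t+1}=U_t\big(\operatorname{diag}(z_1I,z_2I)-\mu\,\Omega\bar M_t[I,I]\big).
\]
The first term has norm $\tilde\rho$. The second has rank at most $pB$ and nuclear norm at most $\sqrt2\mu\|\Omega\|pH\le\tilde\mu pH$. The first claim now follows from Lem.~\ref{lem:vol} with $s=r=pB$, together with $\|U_0\|\le2\sqrt2\|Z_0\|$ and $\sigma_k(Z_T)\le\|\Omega\|\sigma_k(U_T)$.

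Eq.~\ref{eq:mom} holds for any single layer as well. Unrolling it from time $T_0$ shows that $W^l_T$ equals $-\sum_{j<T-T_0}\theta_jG^l_{T-1-j}$ plus a term of size $O(\tilde\rho^{\,T-T_0})$, where
\[
\theta_j=\mu\,\frac{z_1^{j+1}-z_2^{j+1}}{z_1-z_2}\in\R,\qquad|\theta_j|\le\tilde\mu\tilde\rho^{\,j}.
\]
The bound on $N_T$ in the proof of Thm.~\ref{thm:general} uses only an expansion of this form. It therefore holds with $(\tilde\mu,\tilde\rho)$ in place of $(\mu,\rho)$, which is the second claim.
\end{proof}

\end{document}
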